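# Finite Time Bounds for Sampling Based Planning with One Realizable Function and One Covered Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study planning in discounted Markovian Decision Problems with a large state space and finitely many actions, given a generative model, a sampling distribution and a space of state value functions. The classical bounds for fitted value iteration require that the sampling distribution cover the future states of all policies, and that the function space be nearly closed under the Bellman operator. We remove both requirements. It suffices to approximate the optimal value function and to cover one distribution, generated by the Boltzmann policy of the optimal action values followed by an optimal policy. The number of samples needed for an $L^p$-error of $\epsilon$ is linear in the coverage constant and in the metric entropy, and of order $\epsilon^{-(p+2)}$. We prove a lower bound that matches this up to logarithms and powers of the horizon. We also show that covering only the optimal policies can leave the problem exponentially hard.

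## 1. Introduction

In this paper we ask how little must be assumed about a sampling distribution $\mu$ and a function space $\mathcal F$ in order to solve a large Markovian Decision Problem (MDP) with polynomially many calls to a generative model.

The starting point is Theorem 5.1 of (Szepesvári & Munos, 2005), developed further in (Munos & Szepesvári, 2008). It shows that sampling based *fitted value iteration* (FVI) finds a near-optimal policy under two conditions. The first, now called *completeness*, is that $\mathcal F$ approximates the Bellman image of each of its elements. The second, *concentrability*, is that $\mu$ dominates the future state distributions of all policies, however poor they are.

Later work relaxed one condition at a time. With a simulator, completeness can be replaced by realizability of the optimal values (Mhammedi et al., 2024). That work needs no access to $\mu$, but it assumes *coverability*: some distribution must cover all policies. Pessimistic and hybrid methods need only one policy to be covered, but they keep completeness (Xie et al., 2021; Song et al., 2023).

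The results closest to ours avoid both conditions by assuming a second function space, which contains a density ratio or a Lagrange multiplier. They also use regularized value functions or a margin condition (Zhan et al., 2022; Chen & Jiang, 2022; Uehara et al., 2023). Mao (2023) avoids the margin. That work uses three realizable classes and covers all near-optimal policies together with their optimal continuations, and our coverage condition has the same two-stage form. For batch data, value realizability and coverage alone do not suffice (Foster et al., 2022); see also (Liu et al., 2026). Realizable policy classes with resets to $\mu$ are studied in (Li, 2026).

Here we show that, with a generative model, one realizable function and one covered distribution are enough. We use no second function space, no margin and no condition on the set of all policies. To our knowledge this is the first polynomial bound under such assumptions.

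The algorithm borrows several devices. Testing Bellman residuals by repeated simulation appears in (Mhammedi et al., 2024), and pairwise comparison of value functions in (Xie & Jiang, 2021). A one-sided residual bound makes a function optimistic, as in approximate linear programming (de Farias & Van Roy, 2003). We allocate samples over accuracy levels as in multilevel Monte Carlo (Giles, 2008), and reweight as in (Littlestone & Warmuth, 1994). Combining samples from a good region with active tests is in the spirit of (Hanneke et al., 2018). The new element is a comparison that refutes a function by means of the coverage assumption itself.

## 2. Outline of the Algorithm, Results

Let $T$ be the Bellman operator and $V^*$ the optimal value function. The algorithm first discards every $g\in\mathcal F$ for which $Tg$ exceeds $g$ too often on samples from $\mu$. The survivors rarely underestimate $V^*$ on the covered states. Elsewhere they may be arbitrarily wrong.

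It then repeatedly draws a survivor $g$ and simulates a noisy greedy policy $\pi_g$. Every survivor $f$ watches the episode for as long as it would have chosen the same actions under the same noise. The weight of $f$ is halved if, while watching, it claims noticeably more than its own backup, or values its chosen action noticeably more than $g$ does.

This rarely happens to $V^*$. While $V^*$ is watching, the episode stays in the covered region, where $g$ is optimistic. On the other hand, two functions are unlikely to part ways unless one of them claims more than the other. Hence poor functions keep losing weight.

Let $C$ be the coverage constant, $d$ the metric entropy of $\mathcal F$, and $\rho$ the distribution under which performance is measured. With a Boltzmann temperature of order $\epsilon(1-\gamma)$, and suppressing logarithms and the dependence on the horizon and reward range, the algorithm makes

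$$O\big(C\,|\mathcal A|\,d\,\epsilon^{-(p+2)}\big)$$

queries. It returns $\hat g\in\mathcal F$ with $\|V^*-V^{\pi_{\hat g}}\|_{p,\rho}\le\epsilon$ with high probability. For comparison, Lemma 4.1 and Theorem 5.1 of (Szepesvári & Munos, 2005) give order $C^{2+2/p}|\mathcal A|\,d\,\epsilon^{-(2p+2)}$, where $C$ is the all-policy constant.

## 3. Preliminaries

The state space $\mathcal X$ is a Borel subset of a Euclidean space and the action set $\mathcal A$ is finite. The transition kernel is $P$, the mean reward is $r$, the discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. We write $\mu h=\int h\,d\mu$, $\|h\|_{p,\mu}=(\mu|h|^p)^{1/p}$ and $h_+=\max(h,0)$. For bounded measurable $f$, put

$$Pf(x,a)=\int f(y)P(dy|x,a),\qquad Q_f=r+\gamma Pf,\qquad Tf(x)=\max_aQ_f(x,a).$$

Let $Q^*=Q_{V^*}$. A stationary policy $\pi$ has state kernel $P^\pi$ and value function $V^\pi$.

**Assumption A0 [Regularity].** The random rewards lie in $[-\hat R_{\max},\hat R_{\max}]$, and $|r|\le R_{\max}$. The functions in $\mathcal F$ are measurable and bounded by $V_{\max}=HR_{\max}$. To avoid questions of measurability, $\mathcal F$ is countable.

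Put $B=\hat R_{\max}+V_{\max}$. A *query* is a draw from $\mu$, a draw from $\rho$, or a draw of a reward and a next state at a chosen state-action pair. Given independent draws $(R_i,Y_i)$ at $(x,a)$, let $\hat Q_f(x,a)$ be the average of $R_i+\gamma f(Y_i)$. The same draws serve all functions $f$.

We use four standard facts.

*Hoeffding's bounds.* With $m(t,\alpha)=\lceil 2B^2t^{-2}\ln(2|\mathcal A|/\alpha)\rceil$ draws per action, for fixed $f$ and $x$, the error $\max_a|\hat Q_f(x,a)-Q_f(x,a)|$ exceeds $t$ with probability at most $\alpha$. Its mean is at most $t$.

*Chernoff's bounds.* Let $Z$ be a sum of independent Bernoulli variables. If $\mathbb EZ\le y$, then $\mathbb P(Z>2y)\le e^{-y/3}$. If $\mathbb EZ\ge4y$, then $\mathbb P(Z\le2y)\le e^{-y/3}$.

*Gumbel noise.* If the $\xi(a)$ are independent standard Gumbel variables, the maximizer of $q(a)+\tau\xi(a)$ equals $a$ with probability proportional to $e^{q(a)/\tau}$. The mean of $q$ under this distribution is at least $\max q-\tau\ln|\mathcal A|$.

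*Relative deviations* (Haussler, 1992). Let $\mathcal N(\omega,\mathcal H)$ be the supremum, over finite samples, of the size of a smallest $\omega$-cover of $\mathcal H$ in the empirical $L^1$ distance, with centers in $\mathcal H$. There is a universal $c_0\in(0,1/4]$ such that, for any countable class $\mathcal H$ of $[0,b]$-valued functions and the average $\hat{\mathbb E}$ over $n$ i.i.d. points,

$$\mathbb P\big(\exists h\in\mathcal H:\ \mathbb Eh>2\hat{\mathbb E}h+\omega/2\big)\le4\,\mathcal N(2c_0\omega,\mathcal H)\,e^{-c_0n\omega/b}.\tag{3.1}$$

Finally, we measure the approximation error of $f$ at $x$ by

$$\eta_f(x)=|f(x)-V^*(x)|+\max_a|Q_f(x,a)-Q^*(x,a)|.$$

Since $TV^*=V^*$, we have $|Tf-f|\le\eta_f$.

## 4. Screening and Comparing Value Functions

The inputs are $p\ge1$, $C\ge1$, $\delta\in(0,1)$, an accuracy $\epsilon\in(0,V_{\max}]$ and a temperature

$$0<\tau\le\frac{\epsilon}{2H\ln(4|\mathcal A|)}.\tag{4.1}$$

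Define

$$\beta=2^{-14}\Big(\frac{\epsilon}{4V_{\max}}\Big)^p,\quad K=\lceil H\ln(1/\beta)\rceil,\quad\theta=\frac{\tau}{2K},\quad s=\frac{\theta}{16H},\quad\zeta=\frac{\beta}{CH}.$$

Let $\omega=\zeta s/(2|\mathcal A|+2)$ and $d=\ln(2\mathcal N(c_0\omega,\mathcal F))$, which we assume to be finite. For finite $\mathcal F$ we have $d\le\ln(2|\mathcal F|)$.

**Step 1 (net).** Let $\bar\mu=\big(\mu+\sum_a\int P(\cdot|x,a)\mu(dx)\big)/(|\mathcal A|+1)$. Draw $\lceil2V_{\max}(2d+\ln(16/\delta))/(c_0\omega)\rceil$ states from $\bar\mu$. Let $\mathcal F_0\subset\mathcal F$ be a smallest $\omega/4$-cover on this sample.

**Step 2 (screening).** Let $N=\lceil2(d+\ln(4/\delta))/\zeta\rceil$. For each level $j=0,\dots,\lceil\log_2(B/s)\rceil$, draw $2^jN$ states from $\mu$. At each such state $X$, take $m(2^js,\zeta4^{-j}/2)$ draws per action, and *flag* $f$ if

$$\max_a\hat Q_f(X,a)-f(X)>3\cdot2^js.$$

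Let $\mathcal G$ consist of those $f\in\mathcal F_0$ that receive at most $4N\zeta$ flags in total. If $\mathcal G$ is empty, return any function.

**Lemma 4.1.** *Suppose that $\mu(\eta_f-s)_+\le\zeta s/2$ for some $f\in\mathcal F$. Then, with probability at least $1-\delta/2$,*

$$\mu(\eta_{f^*}-s)_+\le\zeta s\quad\text{for some }f^*\in\mathcal G,\tag{4.2}$$

$$\mu(Tg-g-4s)_+\le64\zeta s\quad\text{for all }g\in\mathcal G.\tag{4.3}$$

Next we define the policies. At a state $x$, take $M=m(\theta/8,\beta/H)$ draws per action and one Gumbel vector $\xi$. The *vote* of $f$ is

$$A^f=\arg\max_a\{\hat Q_f(x,a)+\tau\xi(a)\}.$$

All functions vote with the same draws and the same $\xi$. The stationary randomized policy $\pi_f$ plays the vote of $f$, with fresh randomness at each step.

An *episode of $g$* starts at $X_0\sim\rho$ and follows $\pi_g$, each move being a fresh draw. After each step it ends with probability $1-\gamma$, and it lasts at most $K$ steps. An *alarm for $f$ against $g$* occurs at time $t$ if

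$$f(X_t)>\max_a\hat Q_f(X_t,a)+\theta\qquad\text{or}\qquad\hat Q_f(X_t,A_t^f)>\hat Q_g(X_t,A_t^f)+\theta.\tag{4.4}$$

We say that $f$ is *caught* if such an alarm occurs at a time $t$ such that $A^f_{t'}=A^g_{t'}$ for all $t'<t$. Let $\ell(f,g)$ be the probability that $f$ is caught in an episode of $g$.

In particular, $\ell(f,f)$ is the probability that $f$ visibly exceeds its backup along its own episode. The key fact is that this failure shows up in a comparison with any other function.

**Lemma 4.2.** *For all $f,g\in\mathcal F$, $\ \ell(f,f)\le2e\,[\ell(f,g)+\ell(g,f)]$.*

**Step 3 (reweighting).** Give each $f\in\mathcal G$ weight one. In each of $N_1=\lceil d/\beta\rceil$ rounds, draw $g$ in proportion to the weights, run an episode of $g$, and halve the weight of every function that is caught. The *candidate* is the function drawn in a uniformly random round. Repeat this whole step independently $I=\lceil\log_2(4/\delta)\rceil$ times.

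**Step 4 (selection).** Run $N_2=\lceil\ln(4I/\delta)/\beta\rceil$ episodes of each candidate. Return a candidate $\hat g$ that is caught least often in its own episodes.

**Lemma 4.3.** *Fix $\mathcal G$, and suppose that some $f^*\in\mathcal G$ satisfies $\ell(f^*,g)\le40\beta$ for all $g\in\mathcal G$. Then $\ell(\hat g,\hat g)\le5000\beta$ with probability at least $1-\delta/2$.*

## 5. Main Results

Assumption A2 of (Szepesvári & Munos, 2005) asks that

$$\rho P^{\pi_1}\cdots P^{\pi_m}\le c(m)\mu\tag{5.1}$$

for all $m\ge1$ and all deterministic policies $\pi_1,\dots,\pi_m$, with $C_2=(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}c(m)$ finite. We replace it by a condition on one distribution. Let $\sigma_\tau(a|x)\propto e^{Q^*(x,a)/\tau}$ be the Boltzmann policy.

**Assumption A3 [One covered distribution].** There is a policy $\pi^*$ that is greedy with respect to $Q^*$, and a stationary policy $\pi^\circ$ within total variation distance $\beta/H$ of $\sigma_\tau$ at every state, such that

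$$\nu:=(1-\gamma)^2\sum_{i,j\ge0}\gamma^{i+j}\rho\,(P^{\pi^\circ})^i(P^{\pi^*})^j\le C\mu.$$

The basic case is $\pi^\circ=\sigma_\tau$. Then $\nu$ is the law of the state reached by a geometric number of Boltzmann steps followed by a geometric number of optimal steps.

**Assumption A4 [One realizable function].** Some $f\in\mathcal F$ satisfies $\mu(\eta_f-s)_+\le\zeta s/2$.

This holds in particular if $V^*\in\mathcal F$. Below, $\tilde O$ hides constants depending on $p$ and powers of the logarithms of $1/\delta$, $|\mathcal A|$, $C$, $H$ and $B/\tau$.

**Theorem 5.1.** *Let Assumptions A0, A3 and A4 hold, with $\tau$ as in (4.1). Then the output $\hat g$ of Steps 1–4 satisfies*

$$\mathbb P\big(\|V^*-V^{\pi_{\hat g}}\|_{p,\rho}>\epsilon\big)\le\delta,$$

*and the number of queries is*

$$\tilde O\left(C\,|\mathcal A|\,d\,H^5\Big(\frac{V_{\max}}{\epsilon}\Big)^p\Big(\frac B\tau\Big)^2\right).\tag{5.2}$$

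*Computing one action of $\pi_{\hat g}$ takes $\tilde O(|\mathcal A|H^2B^2/\tau^2)$ queries.*

FVI itself has no such guarantee. Let the two actions at the initial state $x_0$ give reward zero and lead to absorbing states $y_0$ and $y_1$, whose rewards are $0$ and $-1$. Let $\mu$ be uniform on $\{x_0,y_0\}$, and let $\mathcal F=\{V^*,f\}$ with $f(x_0)=\gamma H$, $f(y_0)=0$ and $f(y_1)=H$. Our assumptions hold with $C=2$ for small $\tau$. However, $Tf=f$ on the support of $\mu$. Thus FVI started at $f$ never moves, and its greedy policy loses $\gamma H$.

### 5.1. Approximation Power

Unlike completeness, A4 is preserved when $\mathcal F$ is enlarged. It holds if $\|f-V^*\|_\infty\le s/2$ for some $f\in\mathcal F$. Since $(\eta-s)_+\le\eta^p/s^{p-1}$, it also holds if some $f\in\mathcal F$ satisfies

$$\|\eta_f\|_{p,\mu}\le\frac{2^{-22}}{H^{1+1/p}KV_{\max}}\cdot\frac{\tau\epsilon}{C^{1/p}}.\tag{5.3}$$

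For the largest temperature in (4.1), and up to logarithms, the first tolerance is linear in $\epsilon$ and the second is quadratic. In (Szepesvári & Munos, 2005) the $L^p$ tolerance on completeness is linear in $\epsilon$, so we do not claim that their condition implies A4. Theorem 6.1(b) shows that the factor $\tau\epsilon/C^{1/p}$ in (5.3) is unavoidable under A3.

### 5.2. Near-Optimal Actions

Call $a$ *$\Delta$-optimal* at $x$ if $Q^*(x,a)\ge V^*(x)-\Delta$. The original concentrability condition is needed only for such actions.

**Corollary 5.2.** *Let $\Delta>0$, and suppose that (5.1) holds, with constant $C_2$, for the policies that use only $\Delta$-optimal actions. Then A3 holds for the sampling distribution $(\rho+2\mu)/3$, with $C=3C_2$ and*

$$\tau=\min\left\{\frac{\epsilon}{2H\ln(4|\mathcal A|)},\ \frac{\Delta}{\ln(|\mathcal A|H/\beta)}\right\}.$$

*Hence, if A0 holds and $V^*\in\mathcal F$, the conclusions of Theorem 5.1 hold with these parameters.*

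No action gap is assumed here. Taking $\Delta=\infty$ gives the case of Assumption A2.

## 6. Lower Bounds

Fix $p\ge1$, an integer $L\ge5$, $H=8L$, $0<\epsilon\le H/5$ and $0<\tau\le1/(32H)$. An *instance* is a finite MDP with two actions and rewards in $[-1,1]$, together with a distribution $\mu$ for which A3 holds with $\pi^\circ=\sigma_\tau$. We take $V_{\max}=H$.

An algorithm knows the state space, $\rho$, $\mathcal F$ and all parameters, and may query any state. Its policy may depend on the history and may make further queries. The algorithm has *budget* $(n,n')$ if it makes at most $n$ queries before returning the policy, and the policy makes at most $n'$ queries in its first $H$ steps. A family of instances *defeats* this budget if every such algorithm, on some member of the family, has $\|V^*-V^\pi\|_{p,\rho}>\epsilon$ with probability at least $1/2$.

**Theorem 6.1.** *(a) Let $C\ge128$, let $D\ge1$ be an integer, and suppose that*

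$$\Lambda:=\frac{CD}{(H\tau)^2}\Big(\frac H{5\epsilon}\Big)^p\le2^L.$$

*There is a class $\mathcal F$ with $\ln|\mathcal F|\le DH$, and a family of instances with $V^*\in\mathcal F$, that defeats the budget $(n,n/D)$ for $n=2^{-24}\Lambda$.*

*(b) Let $C\ge1$. There is a class $\mathcal F$ with $\ln|\mathcal F|\le H$, and a family of instances with $\min_{f\in\mathcal F}\|\eta_f\|_{p,\mu}\le5\tau\epsilon/C^{1/p}$, that defeats the budget $(2^{L-6},2^{L-6})$.*

Part (a) matches the whole product in (5.2), for two actions, up to logarithms and powers of $H$. For example, take $\epsilon\le1/8$, equality in (4.1), and the smallest admissible $L$, so that $H=O(\log(CD/\epsilon))$. Both bounds are then $CD\epsilon^{-(p+2)}$ up to logarithms. For small $\epsilon$, our policy also respects the execution budget $n/D$.

Part (a) also shows that the Boltzmann stage of A3 cannot be dropped. Take $D=1$, $C=128$, $\epsilon=H/5$ and $L\ge17$, and choose $\tau$ so that $\Lambda=2^L$. In the construction, all optimal policies have the same discounted state distribution, which is at most $H\nu\le128H\mu$. Yet $2^{L-24}$ queries do not suffice.

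Finally, these instances contain $2^L$ alternative states at one depth, each reachable by some policy with probability $(5\epsilon/H)^p$. For $\epsilon=H/5$, their concentrability and coverability constants are therefore exponential in $H$, whatever the sampling distribution. With $\tau=1/(32H)$, Theorem 5.1 still solves them with polynomially many queries.

## 7. Conclusions

We have shown that planning with a generative model needs only an approximation of $V^*$ and samples that cover one state distribution. Under these assumptions, the joint dependence of our bound on coverage, entropy, accuracy and temperature is optimal up to logarithms and powers of the horizon.

The result concerns the number of queries. The algorithm keeps a weight for every element of a net of $\mathcal F$, whereas FVI needs only regression, and we do not know an efficient implementation. We have also not determined the best power of $H$, or whether the optimal continuation in A3 can be omitted.

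## 8. Appendix

Throughout, $\lambda=e^{\theta/\tau}$, so that $\lambda^{2K}=e$. We write $P^\circ=P^{\pi^\circ}$ and $P^*=P^{\pi^*}$.

### 8.1. Proof of Lemma 4.1

Apply (3.1) to $\mathcal H=\{|f-f'|:f,f'\in\mathcal F\}$, for which $b=2V_{\max}$ and $\mathcal N(2c_0\omega,\mathcal H)\le e^{2d}$. With probability at least $1-\delta/4$, the set $\mathcal F_0$ is an $\omega$-cover of $\mathcal F$ in $L^1(\bar\mu)$. Since

$$\mu|\eta_f-\eta_{f'}|\le(|\mathcal A|+1)\|f-f'\|_{1,\bar\mu},$$

some $f^*\in\mathcal F_0$ then satisfies $\mu(\eta_{f^*}-s)_+\le\zeta s$. Condition on such an $\mathcal F_0$.

Fix $f\in\mathcal F_0$. Let $h=Tf-f$, and let $Z$ be the number of flags of $f$. At level $j$, the probability of a flag at the state $x$ lies between

$$\tfrac12\mathbb I\{h(x)>2^{j+2}s\}\qquad\text{and}\qquad\mathbb I\{h(x)>2^{j+1}s\}+\zeta4^{-j}/2.$$

Summing a geometric series up to the last nonzero term gives

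$$\sum_j2^j\,\mathbb I\{h>2^{j+1}s\}\le\frac{(h-s)_+}{s},\qquad\sum_j2^j\,\mathbb I\{h>2^{j+2}s\}\ge\frac{(h-4s)_+}{4s}.$$

In the second sum no term is lost by stopping at the top level, because $h\le2B$. Therefore

$$\frac{N\mu(h-4s)_+}{8s}\le\mathbb EZ\le\frac{N\mu(h-s)_+}{s}+N\zeta.$$

For $f=f^*$ we have $h\le\eta_{f^*}$, so $\mathbb EZ\le2N\zeta$. If $f$ violates (4.3), then $\mathbb EZ\ge8N\zeta$. By Chernoff's bounds with $y=2N\zeta$, the probability that $f^*$ is discarded or that a violator is kept is at most $e^de^{-2N\zeta/3}\le\delta/4$. □

### 8.2. Proof of Lemma 4.2

First fix a state $x$ and the simulator draws at $x$, so that only $\xi$ is random. Put

$$F_a=e^{\hat Q_f(x,a)/\tau},\qquad G_a=e^{\hat Q_g(x,a)/\tau},\qquad Z_f=\sum_aF_a,\qquad Z_g=\sum_aG_a.$$

Split the actions into $\mathcal A_f=\{a:F_a>\lambda G_a\}$, $\mathcal A_g=\{a:G_a>\lambda F_a\}$ and the remainder $\mathcal A_0$. Let

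$$u=\mathbb P(A^f\in\mathcal A_f),\qquad v=\mathbb P(A^g\in\mathcal A_g),\qquad\kappa(a)=\mathbb P(A^f=A^g=a).$$

Both functions vote for $a$ exactly when $a$ maximizes $\xi(b)+\ln\max(F_b/F_a,G_b/G_a)$ over $b$. This gives the known identity (Moulton & Jiang, 2018)

$$1/\kappa(a)=\sum_b\max(F_b/F_a,\ G_b/G_a).$$

Let $a\notin\mathcal A_f$. A term with $b\notin\mathcal A_g$ is at most $\lambda^2F_b/F_a$, and a term with $b\in\mathcal A_g$ is at most $\lambda G_b/F_a$. Hence $1/\kappa(a)\le(\lambda^2Z_f+\lambda vZ_g)/F_a$. Moreover, $(1-v)Z_g=\sum_{b\notin\mathcal A_g}G_b\le\lambda Z_f$. Multiplying the first bound by $1-v$, we get $(1-v)/\kappa(a)\le\lambda^2Z_f/F_a$, that is,

$$(1-v)\,\mathbb P(A^f=a)\le\lambda^2\kappa(a)\qquad(a\notin\mathcal A_f).\tag{8.1}$$

Let $y_k(x)$ and $z_k(x)$ be the values of $\ell(f,f)$ and $\ell(f,g)+\ell(g,f)$ for episodes that start at $x$ and last at most $k$ steps. We prove $y_k\le2\lambda^{2k}z_k$ by induction. Both sides vanish for $k=0$.

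For $k\ge1$, let $\hat y$ and $\hat z$ be the corresponding values conditional on the draws at $x$. If the first condition in (4.4) holds for $f$ or for $g$, then $\hat z\ge1\ge\hat y$. Otherwise,

$$\hat y=\gamma\sum_a\mathbb P(A^f=a)\,Py_{k-1}(x,a),\qquad\hat z\ge u+v+\gamma\sum_{a\in\mathcal A_0}\kappa(a)\,Pz_{k-1}(x,a).$$

Use (8.1), $y_{k-1}\le1$ and $\sum_{a\in\mathcal A_g}\kappa(a)\le v$, and then the induction hypothesis:

$$\hat y\le u+v+\lambda^2v+\lambda^2\gamma\sum_{a\in\mathcal A_0}\kappa(a)\,Py_{k-1}(x,a)\le2\lambda^{2k}\hat z.$$

Averaging over the draws completes the induction. Now take $k=K$ and integrate with respect to $\rho$. □

### 8.3. Proof of Lemma 4.3

Consider one run of Step 3. Let $w_n$ be the normalized weights at the start of round $n$, and $c_n$ the $w_n$-mass of the functions caught in that round. Let $Z$ be the number of rounds in which $f^*$ is caught. The final total weight is at most $|\mathcal G|\exp(-\sum_nc_n/2)$ and at least $2^{-Z}$. Hence

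$$\sum_nc_n\le2d+2Z\ln2,\qquad\text{while}\qquad\mathbb EZ\le40\beta N_1.$$

By symmetry and Lemma 4.2, the conditional mean of $c_n$ given the past is

$$\sum_{f,g}w_n(f)w_n(g)\ell(f,g)\ge\frac1{4e}\sum_gw_n(g)\ell(g,g).$$

So the candidate $g$ satisfies $\mathbb E\,\ell(g,g)\le8e(1+40\ln2)\beta\le625\beta$. By Markov's inequality and independence, with probability at least $1-\delta/4$ one of the $I$ candidates has $\ell(g,g)\le1250\beta$.

Apply Chernoff's bounds to Step 4 with $y=1250\beta N_2$. Except with probability $Ie^{-y/3}\le\delta/4$, this candidate is caught at most $2y$ times, and every candidate with $\ell(g,g)>5000\beta$ is caught more than $2y$ times. □

### 8.4. Proof of Theorem 5.1

Condition on a set $\mathcal G$ for which (4.2) and (4.3) hold. For $g\in\mathcal G$, define

$$U_g=\sum_{j\ge0}\gamma^j(P^*)^j(Tg-g-4s)_+.$$

We have $V^*-g\le\gamma P^*(V^*-g)+(Tg-g)$. Iterating, and using $4sH=\theta/4$, gives

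$$V^*-g\le\theta/4+U_g.\tag{8.2}$$

By A3 and (4.3),

$$\sum_{i\ge0}\gamma^i\rho(P^\circ)^iU_g=H^2\,\nu(Tg-g-4s)_+\le64H^2C\zeta s=4\beta\theta.\tag{8.3}$$

**Lemma 8.1.** *For every $g\in\mathcal G$, $\ \ell(f^*,g)\le40\beta$.*

*Proof.* Run an episode of $g$ and an episode of $f^*$ with the same randomness. They visit the same states up to and including the first time at which the votes differ. So it suffices to bound the probability of an alarm for $f^*$ against $g$ during the episode of $f^*$.

Call a step at $x$ with vote $a=A^{f^*}$ *clean* if

1. $\eta_{f^*}(x)\le\theta/4$;
2. $\hat Q_{f^*}(x,\cdot)$ and $\hat Q_g(x,\cdot)$ are within $\theta/8$ of their means for all actions;
3. $Q^*(x,a)-Q_g(x,a)\le\theta/2$.

In a clean step, $f^*(x)-\max_b\hat Q_{f^*}(x,b)\le3\theta/8$, and

$$\hat Q_{f^*}(x,a)-\hat Q_g(x,a)\le\theta/8+\theta/4+\theta/2+\theta/8=\theta.$$

Thus a clean step raises no alarm.

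Condition 2 fails with probability at most $2\beta/H$. Under conditions 1 and 2, $\hat Q_{f^*}(x,\cdot)$ is within $3\theta/8$ of $Q^*(x,\cdot)$. Given the draws, $f^*$ then votes for $a$ with probability at most $\lambda\sigma_\tau(a|x)$. By (8.2), condition 3 can fail only if $(4\gamma/\theta)PU_g(x,a)>1$.

Let $\chi_k(x)$ be the probability of an unclean step in an episode of $f^*$ that starts at $x$ and lasts at most $k$ steps. Then

$$\chi_k(x)\le\mathbb I\{\eta_{f^*}(x)>\theta/4\}+\frac{2\beta}H+\lambda\sum_a\sigma_\tau(a|x)\min\Big\{1,\ \frac{4\gamma}\theta PU_g(x,a)+\gamma P\chi_{k-1}(x,a)\Big\}.$$

The minimum lies in $[0,1]$, so replacing $\sigma_\tau$ by $\pi^\circ$ changes the sum by at most $\beta/H$. Therefore $\chi_k\le\lambda(\psi+\gamma P^\circ\chi_{k-1})$, where

$$\psi=\mathbb I\{\eta_{f^*}>\theta/4\}+\frac{3\beta}H+\frac{4\gamma}\theta P^\circ U_g.$$

Since $\chi_0=0$ and $\lambda^K\le2$, we obtain $\rho\chi_K\le2\sum_i\gamma^i\rho(P^\circ)^i\psi$.

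The indicator in $\psi$ is at most $(\eta_{f^*}-s)_+/(3Hs)$, and $\sum_i\gamma^i\rho(P^\circ)^i\le H^2\nu\le H^2C\mu$. By (4.2), the indicator contributes at most $\beta/3$ to the series. The second term of $\psi$ contributes $3\beta$, and by (8.3) the third contributes at most $16\beta$. Hence $\rho\chi_K\le40\beta$. □

**Lemma 8.2.** *For every $g\in\mathcal G$,*

$$\rho\big(V^*-V^{\pi_g}-H\tau\ln(4|\mathcal A|)\big)_+\le4V_{\max}\big(\ell(g,g)+\beta\big).$$

*Proof.* Run $\pi_g$ without termination. Let $t_0$ be the first time at which $g-Tg>2\theta$, and put $\varphi(x)=\mathbb E_x\gamma^{t_0}$. At such a state, an alarm for $g$ occurs with probability at least $1/2$. An episode reaches time $t<K$ with probability $\gamma^t$, independently of the path, and $\gamma^K\le\beta$. Hence

$$\ell(g,g)\ge(\rho\varphi-\beta)/2.$$

By the facts in Section 3, $\mathbb E\,Q_g(x,A^g)\ge Tg(x)-\tau\ln|\mathcal A|-\theta/4$ at every state. Telescoping up to time $t_0$ gives

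$$g-V^{\pi_g}\le H(\tau\ln|\mathcal A|+9\theta/4)+2V_{\max}\varphi.$$

Add (8.2) and use $5\theta/2\le\tau\ln4$:

$$V^*-V^{\pi_g}\le H\tau\ln(4|\mathcal A|)+U_g+2V_{\max}\varphi.$$

By (8.3), $\rho U_g\le4\beta\theta\le2\beta V_{\max}$. The claim follows. □

By Lemmas 4.1, 8.1 and 4.3, with probability at least $1-\delta$ we have both (4.3) and $\ell(\hat g,\hat g)\le5000\beta$. Let $h$ be the positive part in Lemma 8.2 for $g=\hat g$. Since $h\le2V_{\max}$,

$$\|h\|_{p,\rho}^p\le(2V_{\max})^{p-1}\rho h\le10002\,\beta\,(2V_{\max})^p\le(\epsilon/2)^p.$$

Together with (4.1), this gives $\|V^*-V^{\pi_{\hat g}}\|_{p,\rho}\le\epsilon$.

It remains to count queries. Level $j$ of Step 2 costs $\tilde O(|\mathcal A|N2^{-j}B^2/s^2)$. So Step 2 costs $\tilde O(|\mathcal A|dB^2/(\zeta s^2))$, which is (5.2). Step 1 costs $\tilde O(|\mathcal A|dV_{\max}/(\zeta s))$. Steps 3 and 4 cost

$$O\big(I(N_1+N_2)K|\mathcal A|M\big)=\tilde O\big(|\mathcal A|dH^3B^2/(\beta\tau^2)\big).$$

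Both are dominated by (5.2). One action of $\pi_{\hat g}$ costs $|\mathcal A|M$ queries. □

### 8.5. Proof of Corollary 5.2

Let $\pi^\circ$ be $\sigma_\tau$ conditioned on the $\Delta$-optimal actions. The mass removed is at most $|\mathcal A|e^{-\Delta/\tau}\le\beta/H$. Sampling actions by the quantile transform represents $P^\circ$ and $P^*$ as mixtures of kernels of deterministic policies that use only $\Delta$-optimal actions. So $\rho(P^\circ)^i(P^*)^j\le c(i+j)\mu$ whenever $i+j\ge1$. Since $C_2\ge1$,

$$\nu\le\rho+(1-\gamma)^2\sum_{m\ge1}(m+1)\gamma^mc(m)\mu\le\rho+2C_2\mu\le3C_2\,\frac{\rho+2\mu}3.\qquad\square$$

### 8.6. Proof of Theorem 6.1

Put $\Delta=H\tau/2\le1/64$ and $w=(5\epsilon/H)^p$. The construction has integer parameters $D$, $S$ and $J=2^l$ with $l\le L$. All trees are complete and binary, and the two actions lead to the two children. Unspecified rewards are zero.

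**The MDP.** It has the following parts.

- There are three absorbing states: the *sink*, the *goal* and the *exit*, with rewards $0$, $1$ and $\gamma^{L+1}$.
- The *lock* is a tree of depth $L$. One leaf, its *key*, leads to the goal. The other leaves lead to the sink.
- For each $u\in\{1,\dots,D\}$ there is a *selector*, a tree of depth $l$. Its leaf $j$ is the *entrance* of the *box* $(u,j)$. One box $(u,j_u)$ of each selector is *good*, and the others are *bad*.
- A box contains an array, with $S$ rows and 32 columns, of trees of depth $L$ called *copies*. From the entrance, both actions lead to the root of a uniformly random copy. The reward is $\pm1$, with mean $0$ in a good box and $-\Delta$ in a bad one.
- Each copy has its own key leaf. Rewards at its internal nodes are $\pm1$, with mean $-\Delta$ for an action that leaves the path to the key and mean $0$ otherwise.
- In a good box every copy is *open*. In a bad box exactly one copy per row is open. The key of an open copy leads to the exit. All other leaves of copies lead to the root of the lock.

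The distribution $\rho$ puts mass $w/D$ on each selector root and the rest on the sink.

The exit and the root of the lock have the same optimal value. Consequently, inside a copy $V^*$ depends only on the depth, and the entrance of a bad box is worth $\Delta$ less than that of a good box. Thus $V^*$ is determined by $j_1,\dots,j_D$ and the key of the lock. At a selector root it equals $v_0=\gamma^{l+2L+3}H\ge H/2$.

**Reduction.** Call a run from a selector root *successful* if it reaches the exit or the goal. This is decided within $H$ steps. The expected return is at most $v_0$ times the probability of success.

Choose all keys, all indices $j_u$, the open columns and the starting selector independently and uniformly. It suffices to show that the overall probability of success is at most $1/4$. Indeed, on some instance the returned policy then has, with probability at least $1/2$, an average success probability of at most $1/2$. For such a policy, Jensen's inequality gives $\|V^*-V^\pi\|_{p,\rho}\ge w^{1/p}H/4>\epsilon$.

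**The distribution $\nu$.** Let $t$ have law $(1-\gamma)^2(t+1)\gamma^t$, $t\ge0$. Consider the path from the root of selector $u$, through entrance $j$ and the key of a uniformly random open copy, to the exit. Let $\nu_{u,j}$ be the law of its state at time $t$. The law of the state of an optimal policy at time $t$ is

$$\nu^*=(1-w)\delta_{\rm sink}+\frac wD\sum_u\nu_{u,j_u}.$$

An optimal path has at most $2L$ states at which the two actions differ, and at each of them the wrong action loses at least $\Delta/2=2L\tau$. So $\sigma_\tau$ leaves the path with probability at most $2Le^{-2L}\le2^{-L}$. It follows that

$$\nu=\nu_0+\nu_1,\qquad0\le\nu_0\le\nu^*,\qquad\nu_1\ge0,\qquad|\nu_1|:=\nu_1(\mathcal X)\le2^{-L}.\tag{8.4}$$

**Part (a).** Let $J$ be the largest power of two not exceeding $C/(4w)$. Then $J\ge32$, $wJ\ge1$ and $\Lambda/2<DJ/\Delta^2\le\Lambda\le2^L$. In particular, $l\le L$ and $L\ge17$. Let $b=\lfloor1/(2048\Delta^2)\rfloor\ge1/(4096\Delta^2)$ and $S=32b^2$.

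Let $\mathcal F$ consist of the at most $J^D2^L$ possible optimal value functions, so that $\ln|\mathcal F|\le DH$. Put

$$\mu_0=\frac12\delta_{\rm sink}+\frac1{2DJ}\sum_{u,j}\nu_{u,j},\qquad\mu=(1-|\nu_1|)\mu_0+\nu_1.$$

Since $\nu^*\le2wJ\mu_0\le C\mu_0/2$, (8.4) gives $\nu\le C\mu$.

A *query to a box* is either a simulator call at one of its states, including the entrance, or a *sample request*. A sample request returns a uniformly random open copy together with its key, and that copy is *exposed* from then on. A draw from $\mu_0$ can be simulated with at most one sample request.

*Claim.* For a procedure that makes at most $b$ queries to a random box, the laws of the answers of a good box and of a bad box are within total variation distance $3/32$.

To prove this, modify each type of box twice. First, give mean zero to all rewards outside the currently exposed copies. Given the hidden variables, each answer contributes a Kullback–Leibler divergence of at most $-\frac12\ln(1-\Delta^2)\le\Delta^2$. By Pinsker's inequality, this modification costs at most $\Delta\sqrt{b/2}$.

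Second, let all leaves of currently unexposed copies lead to the lock. After both modifications, the keys of unexposed copies are uniform given the answers so far. So the second modification costs at most $b2^{-L}$.

The two modified boxes differ only in the columns returned by sample requests. As long as the returned rows are distinct, these columns are independent and uniform in both. A row is repeated with probability at most $b^2/S$. The total distance is therefore at most $\Delta\sqrt{2b}+2b2^{-L}+b^2/S\le3/32$, which proves the claim.

Now modify the whole experiment, which makes at most $2n$ queries. Replace $\mu$ by $\mu_0$, and then send every leaf of the lock to the sink. The modified experiment is independent of the key of the lock, and it touches at most $2n+1$ leaves of the lock. So the probability of success changes by at most $(4n+1)2^{-L}\le1/32$.

Let $u$ be the starting selector. In the modified experiment, a run that enters a bad box succeeds with probability at most $1/32$, because it must land in an open copy. Since $u$ is uniform, the probability that more than $32n/D$ queries go to boxes of selector $u$ before the policy is returned is at most $1/32$. It remains to bound the probability of reaching entrance $j_u$ after at most $33n/D$ queries to these boxes.

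Fix $u$. Stop the experiment when the run reaches an entrance, or when this number of queries is about to be exceeded. Let $E_j$ be the event that it stops at entrance $j$, or that box $(u,j)$ receives more than $b$ queries before it stops. Let $\mathbb P_0$ be the law under which all boxes of selector $u$ are bad. Then

$$\sum_j\mathbb P_0(E_j)\le1+\frac{33n}{Db}.$$

The event $E_j$ can be decided with at most $b$ answers from box $(u,j)$. By the claim, $\mathbb P(E_j\mid j_u=j)\le\mathbb P_0(E_j)+3/32$. Since $DJb\ge2^{-13}\Lambda=2^{11}n$, averaging over $j$ gives

$$\mathbb P(E_{j_u})\le\frac1J+\frac{33n}{DJb}+\frac3{32}\le\frac5{32}.$$

Adding the three earlier terms of $1/32$, the probability of success is at most $1/4$.

**Part (b).** Take $D=J=2^L$, $S=1$ and $\mu=\nu/C+(1-1/C)\delta_{\rm sink}$. For each key of the lock, let $\mathcal F$ contain the optimal value function of the MDP in which all boxes are bad. The function $f$ with the correct key satisfies $\eta_f\le2\Delta$ everywhere and $\eta_f=0$ at the sink. Therefore

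$$\|\eta_f\|_{p,\mu}\le2\Delta(w/C)^{1/p}=5\tau\epsilon/C^{1/p}.$$

Fix the starting selector $u$. The experiment makes at most $n=2^{L-5}$ queries. In the definition of $\mu$, replace $\nu$ by $\nu^*$, and then $\nu_{u,j_u}$ by $\delta_{\rm sink}$. By (8.4), this changes the probability of success by at most $2n2^{-L}$.

Next, make box $(u,j_u)$ bad and send every leaf of the lock to the sink. The resulting experiment is independent of $j_u$ and of the key of the lock. It touches that box or that key with probability at most $2(n+1)2^{-L}$, and it succeeds with probability at most $1/32$. Hence the original probability of success is at most $(4n+2)2^{-L}+1/32\le1/4$. □
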